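\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{A Linear-Scaling Algorithm for Localized Inverse $p$-th Roots of Ill-Conditioned Matrices in Fixed Spatial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the inverse $p$-th root of a sparse symmetric positive definite matrix can be computed in linear time when the root is known to be localized but the matrix is ill-conditioned. For finite-range matrices on point sets of bounded density in a fixed dimension, the answer is yes. Given a bound $\kappa$ on the condition number and an exponential decay bound for the root, our algorithm reaches accuracy $\varepsilon$ with a number of arithmetic operations per column that is polynomial in the decay length and in $\log(\kappa/\varepsilon)$. This holds for every real $p\ge1$, and for exponentially decaying density matrices with the inverse gap in place of $\kappa$. The algorithm is a submatrix method whose boundary conditions are fitted so that the result is sparse. We also give matrices with an exactly banded root on which the usual submatrix method and Newton-type iterates need a range that grows like a power of $\kappa$. The exponents in our cost bound are large, and we make no claim about practical speed.
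\end{abstract}

\section{Introduction}
Inverse roots of sparse matrices have been part of quantum chemistry since L\"owdin used the inverse square root of the overlap matrix to orthogonalize atomic orbitals \cite{lowdin}. Linear-scaling electronic structure theory rests on the observation that such roots, like the density matrix, often have negligible entries between distant atoms \cite{goedecker,kohn}. Only $O(n)$ entries then matter, and one hopes to find them in $O(n)$ operations. This is a main motivation of Richters, Lass, Walther, Plessl and K\"uhne \cite{richters}. They construct iterations for $A^{-1/p}$ that use only matrix products, and point out that truncating the iterates can reduce the scaling.

A sparse answer need not be reached along a sparse path, however. The available guarantees deduce the sparsity of all intermediate matrices from the condition number $\kappa$. They allow a range of order $\sqrt\kappa$, however well localized the root itself may be. Overlap matrices of large basis sets are very ill-conditioned, so these guarantees say little about them. Density matrices of systems with a small gap pose the same difficulty. The basic question is therefore whether localization of the answer alone suffices for linear scaling.

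We prove that it does, up to logarithmic factors. Let $A$ be a finite-range matrix on $n$ points of bounded density in $\mathbb R^d$, with $d$ fixed, and suppose that $A^{-1/p}$ is known to decay exponentially on a length $\xi$. Then $A^{-1/p}$ can be computed to accuracy $\varepsilon$ in
\[
n\cdot\operatorname{poly}\bigl(\xi,\log(\kappa/\varepsilon)\bigr)
\]
arithmetic operations (Corollary~\ref{cor:decay}). The same holds for density matrices (Corollary~\ref{cor:density}). Nothing is assumed about the decay of the resolvents of $A$.

Each column is computed from a neighborhood of its index. The rest of the system acts on this neighborhood through unknown boundary conditions. Our main tool is a uniqueness theorem: all boundary conditions of moderate size that lead to a sparse result lead to nearly the same central column. Such boundary conditions can be found by linear least squares.

Section~\ref{sec:prev} reviews earlier methods and fixes the notation. Section~\ref{sec:main} contains the algorithm and its analysis. In Section~\ref{sec:appl} we compare it with earlier methods on a model problem and derive the applications.

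\section{Previous Work}\label{sec:prev}
For integers $p\ge1$ and $q\ge2$, the iteration of Richters et al.\ \cite{richters} can be written as
\begin{equation}\label{eq:iter}
B_{k+1}=B_k\Bigl[I+\frac1p\sum_{i=1}^{q-1}(I-B_k^pA)^i\Bigr].
\end{equation}
For $q=2$ it is the inverse Newton iteration studied by Bini, Higham and Meini \cite{bini}. If $B_0$ is a multiple of $I$, the iterates are polynomials in $A$. The rigorous theory of such methods starts from the decay bounds of Demko, Moss and Smith \cite{demko} and was developed by Benzi, Boito and Razouk \cite{br,bbr}. Polynomials of degree $O(\sqrt\kappa\log(\kappa/\varepsilon))$ approximate $x^{-1/p}$ on $[1/\kappa,1]$. This gives linear scaling with a cost per column that is polynomial in $\kappa$.

The submatrix method of Lass et al.\ \cite{lass} avoids global iterates. It chooses an index set $S$ around $j$ and takes the $j$-th column from $(A_S)^{-1/p}$, where $A_S$ is the principal submatrix. It is related to Yang's divide-and-conquer method \cite{yang}, which Chen and Lu \cite{chenlu} analyzed under a gap assumption. For $p=1$ the submatrix method is a Galerkin method, so it is exact whenever $S$ contains the support of the true column. Sparse approximate inverses \cite{grote} have the same property. Our question is thus easy for $p=1$. We will see that this argument has no analogue for integers $p\ge2$.

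Pole expansion with selected inversion \cite{lin} depends only logarithmically on the spectral parameters. Its cost is linear in one dimension, but of order $n^{3/2}$ in two and $n^2$ in three dimensions. Etter \cite{etter} obtains linear scaling by using the decay of the individual resolvents. A sparse matrix function can also be recovered from a few of its products with vectors \cite{park}, but computing these by Krylov methods again costs a power of $\kappa$. For $p>1$ and general matrices in dimension $d\ge2$, we know of no earlier bound that is linear in $n$ and polylogarithmic in $\kappa$.

We end the section with our conventions. All matrices are real, $\norm{\cdot}$ is the spectral or Euclidean norm, and $\norm{\cdot}_F$ is the Frobenius norm. We write $[X,Y]=XY-YX$, and $\preceq$ denotes the semidefinite order. The finite index set carries a pseudometric $\dist$, for example the distance between the atoms on which two orbitals are centered.

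\begin{defi}
A matrix $X$ has \emph{range} $r$ if $X_{ij}=0$ whenever $\dist(i,j)>r$. It is \emph{$(r,\tau)$-sparse} if $\norm{X-\widetilde X}\le\tau$ for some $\widetilde X$ of range $r$.
\end{defi}

\noindent If $X$ is symmetric, we may take $\widetilde X$ symmetric.

\begin{defi}
Given a center $j$, we denote by $\chi_\rho$ the coordinate projector onto the ball $\{i:\dist(i,j)\le\rho\}$. A vector $z$ is \emph{supported within} $\rho$ if $\chi_\rho z=z$. The largest number of indices in any ball of radius $\rho$ is $V(\rho)$.
\end{defi}

\noindent Ranges add under multiplication, and a matrix of range $r$ enlarges the radius of a support by at most $r$. We count exact arithmetic operations and comparisons. We take the lists of indices in each ball and the scalar coefficients of Lemma~\ref{lem:poles} as given. Implied constants are absolute unless stated otherwise.

\section{Generalization of the Submatrix Method}\label{sec:main}
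Let $p\ge1$ be real, $r>0$, $\kappa\ge2$ and $0<\tau\le1/2$, and put
\[
\Lambda=\ln(\kappa/\tau).
\]
To treat roots and density matrices together, we compute $F=CA^{-1/p}$, where
\begin{equation}\label{eq:setting}
A,\,C\text{ are symmetric of range }r,\qquad AC=CA,\qquad \kappa^{-1}I\preceq A\preceq I,\qquad \norm C\le1.
\end{equation}
The inverse root is the case $C=I$. We start from the formula
\begin{equation}\label{eq:stieltjes}
x^{-1/p}=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\frac{t^{-1/p}}{x+t}\,dt\qquad(p>1)
\end{equation}
and its standard discretization by the trapezoidal rule (cf.\ \cite{bonito}).

\begin{lemma}\label{lem:poles}
There are $L=O(\Lambda^2)$ and explicit numbers $w_\ell,t_\ell\ge0$ such that
\[
\phi(x)=w_0+\sum_{\ell=1}^L\frac{w_\ell}{x+t_\ell}
\]
satisfies $|\phi(x)-x^{-1/p}|\le\tau$ on $[1/\kappa,1]$. In particular, $\phi(1/\kappa)\le2\kappa$.
\end{lemma}

\begin{proof}
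The case $p=1$ is trivial. Otherwise put $\alpha=1/p$, $\sigma=\tau/(4\kappa)$ and $h=1/\ln(1/\sigma)$. The function $\pi^{-1}\sin(\pi\alpha)e^{(1-\alpha)s}/(1+e^s)$ has the Fourier transform $\sin(\pi\alpha)/\sin(\pi(\alpha+i\omega))$. Poisson summation therefore gives, for $x>0$,
\[
\Bigl|x^\alpha\,\frac{\sin\pi\alpha}{\pi}\sum_{k\in\mathbb Z}\frac{he^{(1-\alpha)kh}}{x+e^{kh}}-1\Bigr|
\le\sum_{k\ge1}\frac{2}{\sinh(2\pi^2k/h)}\le\sigma .
\]
Replace the denominator by $x$ when $e^{kh}\le\sigma/\kappa$, and by $e^{kh}$ when $e^{kh}\ge1/\sigma$. On $[1/\kappa,1]$ this multiplies each term by a factor in $[1,1+\sigma]$. The two tails become geometric series, whose sums are a multiple of $1/x$ and a constant. There remain $O(\Lambda^2)$ other terms, and the total error is at most $3\sigma\kappa\le\tau$.
\end{proof}

The matrices $w_\ell C(A+t_\ell I)^{-1}$ need not be sparse, and local data need not determine them. We retain only the equations that they satisfy inside a ball, and ask that their \emph{sum} be sparse.

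\begin{algo}\label{algo}
Given a radius $R$, do the following for each center $j$.
\begin{enumerate}
\item Let $S$ be the ball of radius $R+r$ around $j$.
\item Consider all symmetric matrices $X,G_1,\dots,G_L$ indexed by $S$ such that $X$ has range $r$ and
\begin{equation}\label{eq:constraint}
G_\ell(A_S+t_\ell I)\chi_R=w_\ell C_S\chi_R\qquad(\ell=1,\dots,L).
\end{equation}
Among them, minimize
\begin{equation}\label{eq:objective}
\Phi=\Bigl\lVert X-w_0C_S-\sum_\ell G_\ell\Bigr\rVert_F^2+\frac{\tau^2}{\kappa^2}\sum_\ell\norm{G_\ell}_F^2 .
\end{equation}
\item Take $Xe_j$, extended by zeros, as the $j$-th column of the output $B$.
\end{enumerate}
\end{algo}

Our main result is the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ with the following property. Assume Eq.~\eqref{eq:setting}, and suppose that $F=CA^{-1/p}$ is $(r,\tau)$-sparse. Put
\[
R=c_1r\Lambda^5,\qquad V=V(R+r).
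\]
Then Algorithm~\ref{algo} uses $O(nV^6\Lambda^6)$ operations, where $n$ is the order of $A$, and returns a matrix $B$ of range $r$ with
\[
\norm{B-F}=O\bigl(V\Lambda^6\kappa^{3/2}\tau^{1/2}\bigr).
\]
\end{theorem}

\begin{rem}
A power of $\kappa$ enters only through the tolerance $\tau$ at which sparsity is required. For exponential decay this costs a factor $\log\kappa$ in the range. The algorithm is given $r$ and $\tau$ and does not verify that $F$ is $(r,\tau)$-sparse.
\end{rem}

Two solutions of Eq.~\eqref{eq:constraint} differ by a solution of the homogeneous equation. The proof rests on the fact that a sparse sum of such solutions nearly vanishes at the center.

\begin{theorem}\label{thm:unique}
There is an absolute constant $c_0$ with the following property. Let $A$ and $\Delta$ be symmetric of range $r$, with $\kappa^{-1}I\preceq A\preceq I$, and let $R\ge c_0r\Lambda^5$. Suppose that finitely many symmetric matrices $E_\ell$ and numbers $t_\ell\ge0$ satisfy
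\begin{equation}\label{eq:hom}
E_\ell(A+t_\ell I)\chi_R=0,\qquad \sum_\ell\norm{E_\ell}\le1,\qquad \Bigl\lVert\Delta-\sum_\ell E_\ell\Bigr\rVert\le\tau .
\end{equation}
Then $\norm{\Delta\chi_0}\le c_0\kappa\Lambda^5\tau^{1/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:unique}]
Take $c_1=32c_0$. Let $\widetilde F$ be symmetric of range $r$ with $\norm{F-\widetilde F}\le\tau$. For a fixed center $j$, put
\[
X^*=\widetilde F_S,\qquad G_\ell^*=\bigl(w_\ell C(A+t_\ell I)^{-1}\bigr)_S .
\]
These matrices are symmetric. They satisfy Eq.~\eqref{eq:constraint} because the columns of $(A+t_\ell I)\chi_R$ are supported in $S$. By Lemma~\ref{lem:poles},
\begin{equation}\label{eq:true}
\sum_\ell\norm{G_\ell^*}\le2\kappa,\qquad \Bigl\lVert X^*-w_0C_S-\sum_\ell G_\ell^*\Bigr\rVert\le2\tau .
\end{equation}
Hence their objective value is at most $8V\tau^2$.

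The function $\Phi$ is a strictly convex quadratic on a nonempty affine space, so it has a unique minimizer $(X,G_\ell)$. Put $\Delta=X-X^*$ and $E_\ell=G_\ell-G_\ell^*$. Then $E_\ell(A_S+t_\ell I)\chi_R=0$, and Pythagoras' theorem gives
\[
\Bigl\lVert\Delta-\sum_\ell E_\ell\Bigr\rVert_F^2+\frac{\tau^2}{\kappa^2}\sum_\ell\norm{E_\ell}_F^2\le8V\tau^2 .
\]
With $M=\kappa\sqrt{8VL}$, it follows that $\sum\norm{E_\ell}\le M$ and $\norm{\Delta-\sum E_\ell}\le M\tau/\kappa$. We apply Theorem~\ref{thm:unique} on the index set $S$ to $A_S$, $\Delta/M$ and $E_\ell/M$, with tolerance $\tau/\kappa$. Since $\ln(\kappa^2/\tau)\le2\Lambda$, this yields
\[
\norm{(B-\widetilde F)e_j}=\norm{\Delta e_j}\le Mc_0\kappa(2\Lambda)^5(\tau/\kappa)^{1/2}=O\bigl(V^{1/2}\Lambda^6\kappa^{3/2}\tau^{1/2}\bigr).
\]
Each row of $B-\widetilde F$ has at most $V$ nonzero entries. By the Cauchy--Schwarz inequality, its norm is at most $V^{1/2}$ times its largest column norm. This proves the error bound.

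Each local problem has $O(LV^2)$ unknowns and equations. Eliminating the constraints and solving the normal equations takes $O(L^3V^6)=O(V^6\Lambda^6)$ operations.
\end{proof}

For Theorem~\ref{thm:unique} we need two standard facts about polynomials. The construction in the first is taken from Diakonikolas et al.\ \cite{dgjsv}.

\begin{lemma}\label{lem:step}
For $0<a<b\le1$ there is a polynomial $g$ of degree $O(\ln(1/\tau)/(b-a))$ such that $0\le g\le1$ on $[-1,1]$, $g(x)\le\tau$ for $|x|\le a$, and $g(x)\ge1-\tau$ for $b\le|x|\le1$.
\end{lemma}

\begin{proof}
Take the piecewise linear function that equals $1/8$ for $|x|\le a$ and $7/8$ for $|x|\ge b$. By Jackson's theorem, some polynomial $u$ of degree $O(1/(b-a))$ approximates it within $1/8$. Put $g=\sum_{k\ge m/2}\binom mk u^k(1-u)^{m-k}$ with $m=\lceil8\ln(1/\tau)\rceil$. Hoeffding's inequality bounds both errors by $e^{-m/8}\le\tau$.
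\end{proof}

\begin{lemma}\label{lem:comm}
Let $Y$ be symmetric of range $s$ with $\norm Y\le1$, and let $\norm{[Z,Y]\chi_\rho}\le\omega$. If $\psi$ is a polynomial of degree at most $K$ with $|\psi|\le1$ on $[-1,1]$, then
\[
\norm{[Z,\psi(Y)]\chi_{\rho-Ks}}\le2K^3\omega .
\]
\end{lemma}

\begin{proof}
The three-term recurrence of the Chebyshev polynomials $T_k$ and $U_k$ gives
\[
[Z,T_k(Y)]=U_{k-1}(Y)[Z,Y]+2\sum_{i=1}^{k-1}U_{k-1-i}(Y)\,[Z,Y]\,T_i(Y).
\]
We have $\norm{U_{i-1}(Y)}\le i$ and $\norm{T_i(Y)}\le1$, and $T_i(Y)$ has range $is$. Hence $\norm{[Z,T_k(Y)]\chi_{\rho-Ks}}\le k^2\omega$ for $k\le K$. The Chebyshev coefficients of $\psi$ have modulus at most $2$.
\end{proof}

The idea of the proof is as follows. The matrix $\Delta$ nearly commutes with $A$. A polynomial in $\Delta$ therefore cuts out a short-range piece of $A$, namely the piece on which $\Delta$ is large. Its norm may be as small as about $1/\kappa$. After dividing by this norm, however, a polynomial of logarithmic degree separates the top of its spectrum from the negative axis. This produces a vector on which $\Delta$ is large and every $E_\ell$ is small.

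\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Rescale the distance so that $r=1$. We first fix the parameters. Put
\[
J=\lceil\log_2(32\kappa)\rceil+2,\qquad \theta_i=\frac14-\frac{i}{8J}\quad(0\le i\le J).
\]
For $0\le i<J$, let $g_i$ be the polynomial of Lemma~\ref{lem:step} with $(a,b)=(\theta_{i+1},\theta_i)$, and let $N=O(\Lambda^2)$ bound their degrees. Let $f$ be the polynomial for $(a,b)=(1/8,1/4)$. Finally, put
\[
m=\lceil8\ln(1/\tau)\rceil,\quad K=m+\deg f,\quad h=(K+2)(2N+1),\quad W=Jh,\quad Q=\lceil\log_2(2/\tau)\rceil .
\]
The numbers $J,m,K,Q$ are $O(\Lambda)$, so $QW=O(\Lambda^5)$. We take $c_0\ge512$ so large that $R\ge QW$.

Suppose that the conclusion fails. Since $\norm\Delta\le2$, we then have
\begin{equation}\label{eq:small}
\norm{\Delta\chi_0}>\tau,\qquad \kappa\tau\le1/256 .
\end{equation}

\emph{Step 1: the scale of $\Delta$.}
As $2^Q\tau\ge2$, there is a $\rho\in\{0,W,\dots,(Q-1)W\}$ with
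\[
\delta:=\norm{\Delta\chi_{\rho+W}}\le2\norm{\Delta\chi_\rho}.
\]
Here $\norm{\Delta\chi_0}\le\delta\le2$. The symmetric matrix $D=\delta^{-1}\chi_{\rho+W}\Delta\chi_{\rho+W}$ has range $1$ and norm at most $1$. It agrees with $\Delta/\delta$ on vectors supported within $\rho+W-1$. In particular, $\norm{D\chi_\rho}\ge1/2$.

By Eq.~\eqref{eq:hom}, the matrix $\chi_RE_\ell A\chi_R=-t_\ell\chi_RE_\ell\chi_R$ is symmetric, which means that $\chi_R[A,E_\ell]\chi_R=0$. Therefore $\norm{\chi_R[A,\Delta]\chi_R}\le2\tau$. Since $[A,\Delta]$ has range $2$ and $\rho+W\le R$, we obtain $\norm{[A,D]\chi_{\rho+W-2}}\le2\tau/\delta$. Put $\rho_i=\rho+ih$. Lemma~\ref{lem:comm} and $h\ge N+2$ give
\begin{equation}\label{eq:omega}
\norm{[A,g_i(D)]\chi_{\rho_i}}\le\omega:=4N^3\tau/\delta\qquad(0\le i<J).
\end{equation}

\emph{Step 2: the scale of $A$.}
Define
\[
\lambda_i=\norm{A^{1/2}g_i(D)\chi_{\rho_i}}^2\le1\qquad(0\le i<J).
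\]
On $[-1,1]$ we have $x^2\le1/16+4g_0(x)^2$. Together with $\norm{D\chi_\rho}\ge1/2$, this gives $\norm{g_0(D)\chi_\rho}^2\ge3/64$, so $\lambda_0\ge1/(32\kappa)$. By the choice of $J$, there is a first index $i\le J-2$ with $\lambda_{i+1}\le2\lambda_i$. For this index we have $\lambda_i\ge\lambda_0$. Put
\[
\lambda=2\lambda_i\in\Bigl[\frac1{16\kappa},2\Bigr],\qquad \Pi=g_{i+1}(D),\qquad
\widehat A=\lambda^{-1}\chi_{\rho_{i+1}}\Pi A\Pi\chi_{\rho_{i+1}} .
\]
Then $0\preceq\widehat A\preceq I$, and $\widehat A$ has range $2N+1$.

Choose a unit vector $u$ supported within $\rho_i$ such that $v=g_i(D)u$ satisfies $v^{\mathsf T}Av=\lambda_i$. The vector $v$ is supported within $\rho_i+N$ and has norm at most $1$. Since $0\le(1-g_{i+1})g_i\le\tau$ on $[-1,1]$,
\begin{equation}\label{eq:flat}
\norm{(I-\Pi)v}\le\tau .
\end{equation}

\emph{Step 3: $\lambda\widehat A$ acts like $A$.}
Let $\psi$ be a polynomial of degree at most $K$ with $|\psi|\le1$ on $[0,1]$, and let $z=\psi(\widehat A)v$. We claim that
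\begin{equation}\label{eq:claim}
\norm{(I-\Pi)z}\le\zeta,\qquad \norm{(A-\lambda\widehat A)z}\le3\zeta,\qquad\text{where }\zeta=\tau+4K^3\omega/\lambda .
\end{equation}
Put $\rho'=\rho_{i+1}-3N-1$. By the choice of $h$, we have $\rho_i+N+K(2N+1)\le\rho'$, so $z$ is supported within $\rho'$. On vectors supported within $\rho'$, the two projectors in $\widehat A$ have no effect in either $\widehat A$ or $\widehat A\Pi$. Thus
\[
\lambda\widehat A\chi_{\rho'}=\Pi A\Pi\chi_{\rho'},\qquad
\lambda[\Pi,\widehat A]\chi_{\rho'}=\Pi[\Pi,A]\Pi\chi_{\rho'} .
\]
By Eq.~\eqref{eq:omega}, the last matrix has norm at most $\omega$. Lemma~\ref{lem:comm} with $Y=2\widehat A-I$ now gives $\norm{[\Pi,\psi(\widehat A)]v}\le4K^3\omega/\lambda$. With Eq.~\eqref{eq:flat}, this proves the first inequality of the claim. The second follows from
\[
(A-\lambda\widehat A)z=A(I+\Pi)(I-\Pi)z-[\Pi,A]\Pi z
\]
and $\omega\le\zeta$.

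\emph{Step 4: a vector on which $\Delta$ is large.}
Put $y=f(\widehat A)v$. By Eqs.~\eqref{eq:flat} and \eqref{eq:small},
\[
v^{\mathsf T}\widehat Av=\frac{(\Pi v)^{\mathsf T}A\,\Pi v}{\lambda}\ge\frac{\lambda_i-2\tau}{\lambda}\ge\frac12-32\kappa\tau\ge\frac38 .
\]
On $[0,1]$ we have $x\le1/4+4f(x)^2$. Hence $\norm y^2\ge1/32$, and so $1/6\le\norm y\le1$.

Since $\theta_{i+2}\ge1/8$, the inequality $1\le8|x|+2(1-g_{i+1}(x))$ holds on $[-1,1]$. Applied to $D$, it gives $\norm y\le8\norm{Dy}+2\norm{(I-\Pi)y}$. We multiply by $\delta\le2$ and use $\delta Dy=\Delta y$ and Eq.~\eqref{eq:claim}, which yields
\begin{equation}\label{eq:lower}
\delta/6\le8\norm{\Delta y}+4\zeta .
\end{equation}

\emph{Step 5: every $E_\ell$ is small on this vector.}
Fix $\ell$ and put
\[
Y=\frac{\lambda\widehat A+t_\ell I}{\lambda+t_\ell},\qquad z_k=(I-Y)^ky\quad(0\le k\le m).
\]
Because $t_\ell\ge0$, the matrix $I-Y$ is a multiple of $I-\widehat A$ with a factor in $(0,1]$. Therefore Step~3 applies to each $z_k$. Moreover $\norm{z_m}\le\tau$, since $(1-x)^mf(x)\le\tau$ on $[0,1]$.

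Each $z_k$ is supported within $R$, so $E_\ell(A+t_\ell I)z_k=0$. It follows that
\[
\norm{E_\ell Yz_k}=\frac{\norm{E_\ell(\lambda\widehat A-A)z_k}}{\lambda+t_\ell}\le48\kappa\zeta\norm{E_\ell}.
\]
The telescoping identity $y=z_m+\sum_{k<m}Yz_k$ now gives $\norm{E_\ell y}\le(\tau+48m\kappa\zeta)\norm{E_\ell}$. Summing over $\ell$ and using Eq.~\eqref{eq:hom}, we find
\begin{equation}\label{eq:upper}
\norm{\Delta y}\le2\tau+48m\kappa\zeta\le50m\kappa\zeta .
\end{equation}

Eqs.~\eqref{eq:lower} and \eqref{eq:upper} imply $\delta\le2424\,m\kappa\zeta$. The definitions of $\zeta$ and $\omega$ give $\zeta\le258K^3N^3\kappa\tau/\delta$. Hence
\[
\norm{\Delta\chi_0}^2\le\delta^2=O(mK^3N^3\kappa^2\tau)=O(\Lambda^{10}\kappa^2\tau).
\]
The implied constant does not depend on $c_0$. For large $c_0$, this contradicts our assumption.
\end{proof}

We now show that the submatrix method is a special choice in Algorithm~\ref{algo}. For $C=I$, the symmetric solutions of Eq.~\eqref{eq:constraint} are exactly
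\[
G_\ell=w_\ell(A_S+t_\ell I)^{-1}+(A_S+t_\ell I)^{-1}\Sigma_\ell(A_S+t_\ell I)^{-1},
\]
where $\Sigma_\ell$ is symmetric and $\Sigma_\ell\chi_R=0$. Thus $\Sigma_\ell$ lives on the boundary layer of $S$. The choice $\Sigma_\ell=0$ gives $\phi(A_S)$, which is the submatrix method up to the error $\tau$. Describing the environment by a boundary term is a classical idea in Green's function embedding \cite{inglesfield}. There the term is computed from the environment, whereas here it is fitted without any knowledge of it.

Theorem~\ref{thm:unique} also gives a form of the nearsightedness principle of Kohn and Prodan \cite{kohn,prodan}. The length scale is set by the decay of the answer, and no bound on the size of the balls is needed.

\begin{cor}\label{cor:near}
Let $(A,C)$ and $(A',C')$ both satisfy the hypotheses of Theorem~\ref{thm:main}, with the same parameters. Suppose that $A_S=A'_S$ and $C_S=C'_S$ on the ball $S$ of radius $R+r$ around $j$. Then
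\[
\norm{(F-F')e_j}=O\bigl(\Lambda^5\kappa^{3/2}\tau^{1/2}\bigr).
\]
\end{cor}

\begin{proof}
Form $X^*$ and $G_\ell^*$ for both pairs, and let $\Delta$ and $E_\ell$ be their differences divided by $4\kappa$. By Eq.~\eqref{eq:true}, these satisfy Eq.~\eqref{eq:hom} for $A_S$ with tolerance $\tau/\kappa$. Apply Theorem~\ref{thm:unique} and use $\norm{(F-F')e_j}\le4\kappa\norm{\Delta e_j}+2\tau$.
\end{proof}

\section{Examples and Applications}\label{sec:appl}

\subsection{A Model Problem}
The following example shows that the power of $\kappa$ in the earlier bounds reflects the behavior of the methods themselves. Consider a cycle of $n/2$ sites with two orbitals per site. Let $Y$ have the entry $\gamma/2$ between neighboring sites and zeros elsewhere. For an integer $p\ge2$, put
\begin{equation}\label{eq:model}
A=\begin{pmatrix}I&Y\\Y&I+Y^2\end{pmatrix}^{p},\qquad\text{so that}\qquad
A^{-1/p}=\begin{pmatrix}I+Y^2&-Y\\-Y&I\end{pmatrix}.
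\end{equation}
These matrices have ranges $2p$ and $2$. The discrete Fourier transform replaces $Y$ by $y=\gamma\cos\theta$. It splits $A$ into $2\times2$ blocks with eigenvalues $\mu^{\pm p}$, where
\[
\mu+\mu^{-1}=2+y^2,\qquad 1+y^2\le\mu\le2+y^2 .
\]
For fixed $p$ and large $\gamma$, the condition number is of order $\gamma^{4p}$ and $\norm{A^{-1/p}}$ is of order $\gamma^2$. Theorem~\ref{thm:main} applies to $A/\norm A$ with $r=2p$ and every $\tau$. Hence Algorithm~\ref{algo} reaches the relative error $\varepsilon$ with a radius $O_p(\log^5(\gamma/\varepsilon))$.

\begin{prop}\label{prop:model}
Let $p,q\ge2$ be integers. There is a constant $c=c(p,q)>0$ such that the following holds if $\gamma$ is sufficiently large and $n$ is a multiple of $8$ that is sufficiently large in terms of $\gamma$.
\begin{enumerate}
\item[(a)] For every integer $1\le R\le c\gamma$, the submatrix method on balls of radius $R$ has error at least $cR^{-3}\norm{A^{-1/p}}$.
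\item[(b)] Start Eq.~\eqref{eq:iter} from $B_0=\norm A^{-1/p}I$, and suppose that $\norm{I-B_k^pA}\le1$ for all $k$, as is always true for $q=2$. Then some iterate $B_k$ has distance more than $\norm{B_k}/8$ from every matrix of range $c\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $e$ be one of the two unit vectors at site $0$, and let $S$ be the ball of radius $R$ around it. Put $g=(A+tI)^{-1}e$, and let $g_S=(A_S+tI)^{-1}e$ be extended by zeros. Galerkin orthogonality gives
\begin{equation}\label{eq:galerkin}
e^{\mathsf T}(g-g_S)=(g-g_S)^{\mathsf T}(A+tI)(g-g_S)\ge t\norm{(I-\chi_R)g}^2\ge0 .
\end{equation}
Put $a=2^{-p-3}$, $\sigma=a^2/(48R)$ and $y_0=\sigma\gamma$. For small $c$ we have $y_0\ge2$. Let $t\in[t_0,2t_0]$ with $t_0=y_0^{-2p}$, and consider
\[
b(\theta)=1-\frac{t}{\mu^p+t}-\frac{t}{\mu^{-p}+t}=\frac{1-t^2}{1+t(\mu^p+\mu^{-p})+t^2}.
\]
The bounds on $\mu$ show that $0\le b\le2/(1+y^2/y_0^2)$ everywhere and $b\ge a$ for $|y|\le y_0$. Over the circle, the upper bound has mean $2/\sqrt{1+\sigma^{-2}}<2\sigma$, and the set $|y|\le y_0$ has proportion $(2/\pi)\arcsin\sigma>\sigma/2$. For large $n$, the discrete Fourier coefficients therefore satisfy $|\hat b_k|\le2\sigma$ and $\sum_k|\hat b_k|^2\ge a^2\sigma/2$. Hence
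\[
\sum_{|k|>R}|\hat b_k|^2\ge a^2\sigma/2-12R\sigma^2=a^2\sigma/4 .
\]
For $k\ne0$, the number $-\hat b_k/t$ is the trace of the block of $(A+tI)^{-1}$ between sites $k$ and $0$. Summed over both choices of $e$, the left side of Eq.~\eqref{eq:galerkin} is thus at least $a^2\sigma/(8t)$. By Eq.~\eqref{eq:stieltjes}, the errors in the two diagonal entries add up to at least
\[
\frac{\sin(\pi/p)}{\pi}\,\frac{a^2\sigma}{8}\int_{t_0}^{2t_0}t^{-1-1/p}\,dt .
\]
This equals $\sigma y_0^2=\sigma^3\gamma^2$ times a positive constant that depends only on $p$, which proves (a).

(b) For $q=2$, the residual hypothesis holds because $u\mapsto u(1+(1-u)/p)^p$ maps $[0,1]$ into itself. In general, write $B_k=b_k(A)$ and $\beta=1+(q-1)/p$. The hypothesis gives
\[
|b_k(x)|\le\min\{\beta^kb_0,(2/x)^{1/p}\}
\]
at every eigenvalue $x$. Choose the first $k$ with $\Gamma:=\beta^kb_0\ge16$. Then $\norm{B_k}\le\Gamma<16\beta$, and the block of $B_k$ at $\theta=\pi/2$ has norm $|b_k(1)|\le\Gamma/8$.

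Now let $0<x\le x_0:=(16\beta)^{-p}/(2q)$. Since $\beta^p\ge2$, induction gives $0\le u_i:=b_i(x)^px\le2^{i-k}/(2q)$ for $i\le k$. Step $i$ multiplies $b_i(x)$ by at least $\beta(1-qu_i)$, so $b_k(x)\ge\Gamma/2$. The block of $B_k$ therefore has norm at least $\Gamma/2$ as soon as $y^{-2p}\le x_0$. This happens at a grid point within $O_{p,q}(1/\gamma)$ of $\pi/2$.

Suppose that a matrix of range $R\le\gamma$ lies within $\Gamma/8$ of $B_k$. After averaging over cyclic shifts, its Fourier blocks are the values of a matrix trigonometric polynomial of degree at most $R$. Its norm is at most $9\Gamma/8$ on the grid, and hence, by Bernstein's inequality, at most $2\Gamma$ everywhere when $n$ is large. Between the two points above, its norm changes by at least $\Gamma/8$. Bernstein's inequality now gives $\Gamma/8\le2\Gamma R\cdot O_{p,q}(1/\gamma)$, so $R>c\gamma$ for small $c$.
\end{proof}

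On this example the submatrix method needs a radius of order at least $\min\{\varepsilon^{-1/3},\kappa^{1/(4p)}\}$. The exact iterates of Eq.~\eqref{eq:iter} spread over a range of order $\kappa^{1/(4p)}$, although the root has range $2$.

\subsection{Decaying Roots and Density Matrices}
We now assume that the indices are attached to points of $\mathbb R^d$, with at most $\nu$ of them in any unit ball. Implied constants may depend on $d$.

\begin{cor}\label{cor:decay}
Let $p\ge1$ be real, and let $A$ and $C$ satisfy Eq.~\eqref{eq:setting} with range $\xi\ge1$. Suppose that $F=CA^{-1/p}$ obeys
\[
|F_{ij}|\le\Gamma e^{-\dist(i,j)/\xi}
\]
with $\Gamma\ge1$. Given these parameters and $0<\varepsilon\le1$, one can compute a matrix $B$ with $\norm{B-F}\le\varepsilon$ in
\[
O\Bigl(n\,\nu^6\xi^{6d}\log^{36d+6}\frac{\kappa\nu\xi\Gamma}{\varepsilon}\Bigr)
\]
operations.
\end{cor}

\begin{proof}
Put $Z=\kappa\nu\xi\Gamma/\varepsilon\ge2$ and $\tau=Z^{-a}$, with $a\ge1$ to be chosen. In each row and column of $F$, the entries at distance more than $r$ have absolute sum $O(\nu\xi^d\Gamma e^{-r/(2\xi)})$. Thus $F$ is $(r,\tau)$-sparse for some $r\ge\xi$ with $r=O(a\xi\ln Z)$. In Theorem~\ref{thm:main} we then have $\Lambda=O(a\ln Z)$ and $V=O(\nu\xi^d(a\ln Z)^{6d})$. The error is
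\[
O\bigl(\nu\xi^d\kappa^{3/2}(a\ln Z)^{6d+6}Z^{-a/2}\bigr)=O(Z^{d+3-a/4}),
\]
with a constant independent of $a$. For a sufficiently large $a=a(d)$, this is at most $1/Z\le\varepsilon$. The cost is $O(nV^6\Lambda^6)$.
\end{proof}

With $C=I$ and $p=2$, this covers L\"owdin orthogonalization. For the density matrix, we place the Fermi level at zero and work in an orthonormal basis.

\begin{cor}\label{cor:density}
Let $\xi,\Gamma\ge1$ and $0<g\le1/2$. Let $H$ be symmetric of range $\xi/2$, with $\norm H\le1$ and no eigenvalue in $(-g,g)$. Suppose that the projector $P$ onto its negative eigenspace obeys $|P_{ij}|\le\Gamma e^{-\dist(i,j)/\xi}$. Given these parameters and $0<\varepsilon\le1$, one can compute $P$ to accuracy $\varepsilon$ in
\[
O\Bigl(n\,\nu^6\xi^{6d}\log^{36d+6}\frac{\nu\xi\Gamma}{g\varepsilon}\Bigr)
\]
operations.
\end{cor}

\begin{proof}
Apply Corollary~\ref{cor:decay} with $A=H^2$, $C=H$, $p=2$ and $\kappa=g^{-2}$. Then $F=I-2P$, which satisfies the decay bound with prefactor $3\Gamma$.
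\end{proof}

\section{Conclusion}
For finite-range matrices on point sets of bounded density in a fixed dimension, a known exponential decay bound for the inverse $p$-th root or the density matrix is enough for linear scaling. The condition number, or the inverse gap, enters the cost only through its logarithm. Proposition~\ref{prop:model} shows that enlarging the submatrices does not achieve this, and that the iterates of Eq.~\eqref{eq:iter} need not stay sparse. Fitting the boundary conditions does achieve it, because sparsity of the result determines the central column.

We have not tried to optimize the powers of the logarithms or the dense solution of the local problems, and we have not tested the method numerically. The smallest radius for which Theorem~\ref{thm:unique} holds remains open.

\end{document}
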